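\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\Pr{{\mathbb{P}}}
\DeclareMathOperator{\bary}{bar}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Minimax theorems from attainment]{Minimax theorems and integral representation from the attainment of suprema}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 49J35, 46A55, Secondary 46B20, 91A05, 37D35}

\begin{document}

\begin{abstract}
We show that in minimax theorems of Fan, Glicksberg and Simons type on a $K$-analytic space, compactness can be replaced by the attainment of suprema. In particular, a zero-sum game with bounded upper semicontinuous payoff has a value in countably additive strategies as soon as the maximizer plays in a Polish space and has a best response to each countably supported strategy. The same method gives a Choquet theorem for James boundaries: in an arbitrary dual Banach space, the barycenters of Radon probabilities on a weak$^*$ countably determined boundary of a weak$^*$ compact convex set are norm dense in that set. For a separable predual, the weak$^*$ exposed points suffice. Examples delimit the hypotheses.
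\end{abstract}
\maketitle
{\bf Keywords:} Minimax theorem, Simons inequality, alternative theorem, James boundary, exposed point, $K$-analytic space.

\section{Introduction}

Consider two functions $f\leq g$ on a product $X\times Y$ of nonempty sets. As in \cite{Ba}, a property of $f$ ``on $X$'' is a property of every $f(\cdot,y)$, and similarly for $Y$. By the theorems of Fan \cite{Fk} and Simons \cite[Theorem 26]{Si2}, with the two variables exchanged, the inequality
$$\inf_{x\in X}\sup_{y\in Y}f(x,y)\leq \sup_{y\in Y}\inf_{x\in X}g(x,y) \hspace{3mm}(\bullet)$$
holds if $Y$ is compact Hausdorff, $f$ is convexlike on $X$, and $g$ is concavelike and upper semicontinuous on $Y$. James' weak compactness theorem suggests that compactness could be traded for the attainment of the suprema over $Y$.

Call a subset $X$ of a Hausdorff topological vector space {\it $\sigma$-convex} if $\sum_n\lambda_nx_n$ converges to a point of $X$ whenever $x_n\in X$, $\lambda_n\geq0$ and $\sum_n\lambda_n=1$. Suppose that $X$ is $\sigma$-convex, that $f$ is bounded, convex and positively homogeneous on $X$, and that each $f(x,\cdot)$ attains its supremum. The Simons inequality \cite{Si1}, as extended by Deville and Finet \cite{DF} and by Kivisoo and Oja \cite{KO}, then states that for every sequence $(x_n)$ in $X$,
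$$\inf_{x\in X}\sup_{y\in Y}f(x,y)\leq \sup_{y\in Y}\limsup_n f(x_n,y). \hspace{3mm}(\bullet\bullet)$$
Bachir \cite[Corollary 1]{Ba} proved that, under generalized convexity assumptions, the minimax equality is equivalent to $(\bullet\bullet)$ for {\it nets}. To pass from sequences to nets, and so from attainment to $(\bullet)$, he assumes that the functions $f(\cdot,y)$ span a separable subspace of $\ell^\infty(X)$ \cite[Corollary 3]{Ba}. This assumption already fails for $f(x,y)=x(y)$, with $Y=[0,1]$ and $X$ the unit ball of $\mathcal C([0,1])$. Without it, his alternative theorem \cite[Theorem 1]{Ba} provides only finitely additive measures on $Y$. We prove that attainment produces countably additive ones.

\vskip3mm
\paragraph{\bf A. Minimax theorems without compactness.} Write $P_c(Y)$ for the set of compactly supported Radon probabilities on a Hausdorff space $Y$. Our main result is Theorem \ref{main}. Let $X$ be $\sigma$-convex and let $Y$ be $K$-analytic, for instance Polish or $\sigma$-compact. Suppose that:

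$(i)$ $f$ is bounded above and convex on $X$, and each $f(x,\cdot)$ attains its supremum,

$(ii)$ $g$ is upper semicontinuous on $Y$,

$(iii)$ $f\leq g$.

\noindent Then
$$\inf_{x\in X}\sup_{y\in Y}f(x,y)\leq \sup_{\nu\in P_c(Y)}\inf_{x\in X}\int g(x,y)\,d\nu(y).$$
There is no separability assumption on the payoffs and no continuity assumption on $f$. If the measures in $P_c(Y)$ have barycenters in compact convex subsets of $Y$ and $g$ is concave on $Y$, we obtain $(\bullet)$ itself (Corollary \ref{two}). For zero-sum games, the result says that the existence of best responses for one player implies the existence of a value (Corollary \ref{game}). The compact case is Glicksberg's theorem \cite{Gl}; for recent combinatorial criteria in win-lose games, see \cite{Ho}. Both $(\bullet\bullet)$ and \cite[Corollary 3]{Ba} follow from the special case $Y=\N$ (Remark \ref{discrete}). In general, the conclusion does not follow from $(\bullet\bullet)$ (Example \ref{arens}). We also determine exactly which separable metrizable spaces $Y$ satisfy the theorem (Theorem \ref{exact}).

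\vskip3mm
\paragraph{\bf B. A Choquet theorem for boundaries and exposed points.} Let $E$ be a real Banach space and let $K\subset E^*$ be $w^*$-compact and convex. A set $B\subset K$ is a {\it boundary} of $K$ if every $x\in E$ attains its maximum over $K$ at a point of $B$. The extreme points form a boundary, and they carry representing measures by the theorems of Choquet and Bishop--de Leeuw \cite{BL,Ph}. A general boundary may omit extreme points, even in the plane, and then some points of $K$ have no representing probability on it. The Simons inequality has long served as a substitute for the missing measures; see \cite{Go,Pf} and the survey \cite{COR}.

We show in Theorem \ref{choquet} that the measures exist if an arbitrarily small error {\it in norm} is allowed. If $B$ is a boundary which is countably determined in the $w^*$-topology, then
$$K=\overline{\{\bary(\nu):\nu\in P_c(B)\}}^{\,\|\cdot\|},$$
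where $\bary(\nu)$ is the barycenter of $\nu$. Points in the norm interior of $K$ are represented exactly. For separable $E$ this covers every boundary, measurable or not, and it remains true for the set of $w^*$-exposed points. Thus every functional on a separable Banach space is an integral of $w^*$-exposed points of the dual ball. The theorem fails for Lindel\"of boundaries (Example \ref{lind}), and the Bishop--de Leeuw theorem has no analogue for arbitrary boundaries (Example \ref{ell1}).

The closest earlier results assert that $K$ is the norm closed convex hull of $B$. This holds when $B$ is norm separable (Rod\'e \cite{Ro}), and, if $E$ does not contain $\ell^1$, when $E$ is separable (Godefroy \cite{Go}) or $B$ is $w^*$-$K$-analytic (Cascales, Fonf, Orihuela and Troyanski \cite{CFOT}). See also \cite{CMO}, and \cite{GH} for countably determined boundaries. That conclusion is false for $E=\mathcal C([0,1])$. For general $E$, Fonf and Lindenstrauss \cite{FL} proved that if $B$ is the union of an increasing sequence $(B_n)$, then the union of the $w^*$-closed convex hulls of the $B_n$ is norm dense in $K$. This gives the above formula for $\sigma$-compact $B$, but otherwise it places the measures on the closures of the $B_n$. For exposed points, the classical result is $w^*$-density of their convex hull \cite{Kl}. Exact representation of all the states of a cone of functions was characterized by Fuchssteiner \cite{Fu} through a Dini condition.

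\vskip3mm
The proofs rest on playing a best response to a randomly perturbed strategy. This device goes back to Hannan \cite{Ha}, and it is well known in online learning that the expected response is the gradient of a smoothed support function \cite{ALST}. We combine it with a one-sided form of Ekeland's principle \cite{Ek} and with the argument of Choquet's capacitability theorem \cite{Ch}.

Section \ref{S2} contains the perturbation argument. Section \ref{S3} derives from it a countably additive alternative theorem. The minimax theorems are proved in Section \ref{S4}. Section \ref{S5} treats boundaries and exposed points, and ends with an application to equilibrium states.

\section{Best responses to a random strategy}\label{S2}

Throughout, $\N=\{1,2,\dots\}$ and $\Omega=[0,1]^\N$, with the product $\Pr$ of the Lebesgue measures. We denote by $\ell^1_+$ the positive cone of $\ell^1$ and by $(e_n)$ the unit vectors, and we put $|u|=\sum_nu_n$ for $u\in\ell^1_+$.

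\begin{lemma}\label{ek}
Let $M\geq0$ and let $F:\ell^1_+\to[0,+\infty)$ satisfy $F(u+w)\leq F(u)+M|w|$ for all $u,w\in\ell^1_+$. For every $\varepsilon>0$ there is $u\in\ell^1_+$ such that
$$F(u+w)\geq F(u)-\varepsilon|w|,\quad\forall w\in\ell^1_+.$$
\end{lemma}

\begin{proof}
Put $G=F+\varepsilon|\cdot|$ and $u^0=0$. Given $u^k$, let $m_k$ be the infimum of $G$ on $u^k+\ell^1_+$, and choose $u^{k+1}$ in this set with $G(u^{k+1})\leq m_k+2^{-k}$. Then $\varepsilon|u^k|\leq G(u^k)\leq G(0)+2$, so the increasing sequence $(u^k)$ converges in norm to some $u\in\ell^1_+$. For $w\in\ell^1_+$ we have $u+w\in u^k+\ell^1_+$, hence
$$G(u)\leq G(u^{k+1})+(M+\varepsilon)|u-u^{k+1}|\leq G(u+w)+2^{-k}+(M+\varepsilon)|u-u^{k+1}|.$$
Letting $k\to\infty$ gives $G(u)\leq G(u+w)$.
\end{proof}

In the next proposition the functions $\theta_n$ are measurable, although no measurable choice of maximizers need exist.

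\begin{proposition}\label{key}
Let $X$ be a nonempty $\sigma$-convex set, $Y$ a nonempty set and $f:X\times Y\to\R$ a function, convex on $X$, such that $f\leq M$ for some $M\in\R$ and
$$v:=\inf_{x\in X}\sup_{y\in Y}f(x,y)>-\infty.$$
Let $(x_n)$ be a sequence in $X$ and let $\varepsilon>0$. There are points $x(\omega)\in X$ for $\omega\in\Omega$, bounded Borel functions $\theta_n:\Omega\to(-\infty,M]$, and a Borel set $\Omega_0$ with $\Pr(\Omega_0)=1$, such that:

$(a)$ $\int\theta_n\,d\Pr\geq v-\varepsilon$ for every $n$,

$(b)$ if $\omega\in\Omega_0$ and $y$ maximizes $f(x(\omega),\cdot)$ on $Y$, then $f(x_n,y)\geq\theta_n(\omega)$ for every $n$, with equality if $f$ is affine on $X$.
\end{proposition}

\begin{proof}
Subtracting a constant, we may assume that $v=0$. For $u\in\ell^1_+\setminus\{0\}$ put
$$\bar x(u)=\sum_n\frac{u_n}{|u|}x_n,\qquad s_y(u)=|u|f(\bar x(u),y),\qquad S(u)=\sup_{y\in Y}s_y(u),$$
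and let $s_y(0)=S(0)=0$. The point $\bar x(u+w)$ is the convex combination of $\bar x(u)$ and $\bar x(w)$ with weights proportional to $|u|$ and $|w|$. Therefore $s_y$ and $S$ are positively homogeneous and subadditive, and $s_y$ is additive if $f$ is affine on $X$. Moreover $0\leq S(u)\leq M|u|$.

\vskip2mm
{\bf Step 1: a continuous perturbation.} Let $\eta(\omega)=(4^{-k}\omega_k)_k$. We claim that $\omega\mapsto S(a+\eta(\omega))$ is continuous on $\Omega$ whenever $a\in\ell^1_+$ and $a_k\geq2^{-k-1}$ for all $k$. Put $z=a+\eta(\omega)$, $z'=a+\eta(\omega')$ and $\delta=\sup_k2^{1-k}|\omega_k-\omega_k'|\leq1$. Then $|z_k-z_k'|\leq\delta z_k$, so that $0\leq z'-(1-\delta)z\leq2\delta z$. Hence
$$S(z')\leq(1-\delta)S(z)+2\delta M|z|\leq S(z)+2\delta M(|a|+1).$$
The claim follows by symmetry.

\vskip2mm
{\bf Step 2: the functions $\theta_n$.} Let $\xi(\omega)=(2^{-k})_k+\eta(\omega)$. By Step 1,
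$$F(u)=\int_\Omega S(u+\xi(\omega))\,d\Pr(\omega)$$
is well defined on $\ell^1_+$, and it satisfies the hypothesis of Lemma \ref{ek}. Take $u$ as in that lemma, and set $z(\omega)=u+\xi(\omega)$ and $x(\omega)=\bar x(z(\omega))$.

The function $t\mapsto S(z(\omega)+te_n)$ is finite and convex on $[-2^{-n},+\infty)$. Let $\theta_n(\omega)$ and $\theta_n^-(\omega)$ be its right and left derivatives at $0$. They are Borel functions of $\omega$ by Step 1, and
$$-2^nM|z(\omega)|\leq\theta_n^-(\omega)\leq\theta_n(\omega)\leq\frac{S(z(\omega)+te_n)-S(z(\omega))}{t}\leq M,\quad\forall t>0.$$
Dominated convergence gives $(a)$:
$$\int\theta_n\,d\Pr=\lim_{t\to0^+}\frac{F(u+te_n)-F(u)}{t}\geq-\varepsilon.$$
Changing $\omega_n$ alone moves $z(\omega)$ in the direction $e_n$, and a convex function of one variable is differentiable outside a countable set. By Fubini's theorem, the set $\Omega_0=\{\omega:\theta_n(\omega)=\theta_n^-(\omega)\textnormal{ for all }n\}$ has measure one.

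\vskip2mm
{\bf Step 3: the maximizers.} Let $\omega\in\Omega_0$ and $z=z(\omega)$, and let $y$ maximize $f(x(\omega),\cdot)$. For $0<t<2^{-n}$,
$$S(z)=s_y(z)\leq s_y(z-te_n)+ts_y(e_n)\leq S(z-te_n)+tf(x_n,y).$$
Thus $f(x_n,y)\geq\theta_n^-(\omega)=\theta_n(\omega)$. In the affine case we also have
$$S(z)+tf(x_n,y)=s_y(z+te_n)\leq S(z+te_n),$$
which gives the reverse inequality.
\end{proof}

We shall mostly use $(a)$ in the following form. Given $r<v$, call $\varepsilon\in(0,\frac12)$ {\it admissible} if $r+2\varepsilon(M-r)<v-\varepsilon$. All small $\varepsilon$ are admissible, and for these, $(a)$ and the bound $\theta_n\leq M$ imply
\begin{equation}\label{mass}
\Pr(\theta_n\leq r)\leq1-2\varepsilon,\quad\forall n\in\N.
\end{equation}

A first consequence is that the upper limit in $(\bullet\bullet)$ may be iterated any countable number of times, even though the intermediate functions need not attain their suprema. A related statement for Baire maps appears in \cite{CFOT}.

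\begin{corollary}\label{iter}
Let $X,Y,f$ and $v$ be as in Proposition \ref{key}, and suppose that each $f(x,\cdot)$ attains its supremum. Let $\mathcal B$ be the smallest family of functions $Y\to[-\infty,M]$ that contains every $f(x,\cdot)$ and is stable under pointwise upper limits of sequences. Then $\sup_Y\Psi\geq v$ for all $\Psi\in\mathcal B$.
\end{corollary}

\begin{proof}
A given $\Psi\in\mathcal B$ is generated by countably many functions $f(x_n,\cdot)$. Apply Proposition \ref{key} and choose a maximizer $y(\omega)$ of $f(x(\omega),\cdot)$. Consider the functions $\Phi$ for which there is a Borel $\theta:\Omega\to[-\infty,M]$ with $\int\theta\,d\Pr\geq v-\varepsilon$ and $\Phi(y(\omega))\geq\theta(\omega)$ on $\Omega_0$. This family contains the $f(x_n,\cdot)$, and it is stable under upper limits by Fatou's lemma. So it contains $\Psi$, and $\sup_Y\Psi\geq v-\varepsilon$.
\end{proof}

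\section{A countably additive alternative theorem}\label{S3}

\begin{definition}\label{def}
A Hausdorff space $Y$ is countably determined if there are a set $\Sigma\subset\N^\N$ and compact sets $Q(\tau)\subset Y$, $\tau\in\Sigma$, with union $Y$, such that $\{\tau\in\Sigma:Q(\tau)\subset U\}$ is open in $\Sigma$ for every open $U\subset Y$. It is $K$-analytic if one can take $\Sigma=\N^\N$.
\end{definition}

Analytic spaces and $\sigma$-compact spaces are $K$-analytic. Every separable metrizable space is countably determined, and every countably determined space is Lindel\"of. We use two known facts. The first is the compact case of \cite[Theorem 1]{Ba}, a consequence of the Hahn--Banach and Riesz theorems.

\vskip2mm
\noindent{\bf Fact 1.} Let $L$ be a nonempty compact Hausdorff space, $A\subset\mathcal C(L)$ a nonempty convex set and $r\in\R$. If $\max_L\Phi\geq r$ for all $\Phi\in A$, then some Radon probability $\nu$ on $L$ satisfies $\int\Phi\,d\nu\geq r$ for all $\Phi\in A$.

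\vskip2mm
\noindent{\bf Fact 2.} Let $Y$ be a countably determined subspace of a compact Hausdorff space $Z$. There are closed sets $C_n\subset Z$, $n\in\N$, such that for all $y\in Y$ and $z\in Z\setminus Y$, some $C_n$ contains $y$ and not $z$.

\vskip2mm
For Fact 2, take for each finite sequence $s$ the closure in $Z$ of the union of the $Q(\tau)$ with $\tau$ extending $s$. If $y\in Q(\tau)$ and $z\notin Y$, then $Q(\tau)$ has a neighborhood whose closure misses $z$, so a long enough initial segment of $\tau$ has the required property.

\begin{theorem}\label{alt}
Let $Y$ be a nonempty set and let $A$ be a nonempty bounded $\sigma$-convex subset of $\ell^\infty(Y)$ that separates the points of $Y$. Give $Y$ the coarsest topology making the elements of $A$ continuous. Suppose that:

$(i)$ every $\Phi\in A$ attains its supremum,

$(ii)$ $Y$ is countably determined, which is automatic if $A$ is norm separable.

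\noindent Then
$$\inf_{\Phi\in A}\max_Y\Phi=\sup_{\nu\in P_c(Y)}\inf_{\Phi\in A}\int\Phi\,d\nu.$$
In particular, exactly one of the following holds:

$A_1)$ some $\Phi_0\in A$ satisfies $\max_Y\Phi_0<0$,

$A_2)$ for each $\varepsilon>0$, some $\nu\in P_c(Y)$ satisfies $\int\Phi\,d\nu\geq-\varepsilon$ for all $\Phi\in A$.
\end{theorem}

\begin{proof}
If $A$ is norm separable, then $Y$ is separable and metrizable, which explains the comment in $(ii)$. Let $v=\inf_{\Phi\in A}\max_Y\Phi$ and fix $r<v$. The inequality $\geq$ is obvious. By Fact 1, it suffices to find a compact set $L\subset Y$ such that no $\Phi\in A$ satisfies $\Phi<r$ on $L$.

Embed $Y$ in $\R^A$ and let $Z$ be its closure, which is compact. Each $\Phi\in A$ extends to $Z$ as a coordinate function, and these functions separate the points of $Z$. Take $(C_n)$ as in Fact 2.

\vskip2mm
{\bf Step 1: a countable subfamily of $A$.} For a countable set $D\subset A$, let $\mathcal L(D)$ be the countable family obtained by finite unions and intersections from $\emptyset$, $Z$, the sets $C_n$, and the subsets $\{\Phi\leq q\}$ and $\{\Phi\geq q\}$ of $Z$ with $\Phi\in D$ and $q$ rational. There is a nonempty countable $D\subset A$ such that:

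$(\alpha)$ if $N,N'\in\mathcal L(D)$ are disjoint, then $D$ separates each point of $N$ from each point of $N'$,

$(\beta)$ if $N\in\mathcal L(D)$ and some element of $A$ is $<r$ on $N$, then so is some element of $D$.

\noindent Indeed, for one pair $N,N'$ finitely many elements of $A$ suffice, by compactness of $N\times N'$. So we can construct countable sets $D_1\subset D_2\subset\cdots$ such that $D_{k+1}$ contains the functions needed for the members of $\mathcal L(D_k)$, and take their union.

Write $D=\{\Phi_n:n\in\N\}$, $\mathcal L=\mathcal L(D)$ and $\pi=(\Phi_n)_n:Z\to\R^\N$. Let $\mathcal L_\cap$ be the family of all intersections of members of $\mathcal L$. It is stable under finite unions and arbitrary intersections. It contains $\pi^{-1}(H)$ for every closed $H\subset\R^\N$, since the complement of $H$ is a union of basic open boxes with rational endpoints.

We claim that
\begin{equation}\label{cap}
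\pi(N\cap N')=\pi(N)\cap\pi(N'),\quad\forall N,N'\in\mathcal L.
\end{equation}
Let $t\in\pi(N)\cap\pi(N')$. If $W\in\mathcal L$ contains $\pi^{-1}(t)$, then $t$ lies in the images of both $N\cap W$ and $N'\cap W$, so $N\cap N'\cap W\neq\emptyset$ by $(\alpha)$. These sets $W$ are stable under finite intersections, and their intersection is $\pi^{-1}(t)$. By compactness, $N\cap N'$ meets $\pi^{-1}(t)$, which proves \eqref{cap}.

\vskip2mm
{\bf Step 2: a compact subset of $\pi(Y)$.} Apply Proposition \ref{key} to $X=A$, $f(\Phi,y)=\Phi(y)$, the sequence $(\Phi_n)$ and an admissible $\varepsilon$. Put $\theta=(\theta_n)_n$. By $(i)$ and the equality case of $(b)$, we have $\theta(\Omega_0)\subset\pi(Y)$. Lusin's theorem gives a compact set $\Omega_1\subset\Omega_0$ with $\Pr(\Omega_1)>1-\varepsilon$ such that the restrictions to $\Omega_1$ of $\theta$ and of all the Borel functions $\boldsymbol 1_{\pi(C_n)}\circ\theta$ are continuous. Then $H=\theta(\Omega_1)$ is compact. So is $H_n=H\setminus\pi(C_n)$, being the image of a closed subset of $\Omega_1$.

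\vskip2mm
{\bf Step 3: lifting it to $Y$.} Define the compact set
$$L=\pi^{-1}(H)\cap\bigcap_n\bigl(C_n\cup\pi^{-1}(H_n)\bigr)\in\mathcal L_\cap.$$
For $t\in H$,
$$L\cap\pi^{-1}(t)=\pi^{-1}(t)\cap\bigcap\{C_n:t\in\pi(C_n)\}.$$
This set is nonempty, by \eqref{cap} and compactness. There is $y\in Y$ with $\pi(y)=t$, and every $C_n$ containing $y$ occurs in the last intersection. By Fact 2, $L\cap\pi^{-1}(t)\subset Y$. Thus $L\subset Y$ and $\pi(L)=H$.

Suppose that some $\Phi\in A$ is $<r$ on $L$. By compactness, $\Phi<r$ on some $N\in\mathcal L$ containing $L$. By $(\beta)$, some $\Phi_n$ is $<r$ on $L$. Since $\pi(L)=\theta(\Omega_1)$, we get $\theta_n<r$ on $\Omega_1$, contrary to \eqref{mass}.
\end{proof}

\section{Minimax theorems}\label{S4}

In this section the topology of $Y$ is given in advance, and the payoffs need not be affine or continuous. We first prove the main theorem and its consequences, and then examine the hypotheses.

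\subsection{Minimax theorem on $K$-analytic spaces}

\begin{lemma}\label{nbhd}
Let $X$ be a nonempty convex set, $Y$ a Hausdorff space and $f\leq g$ two real functions on $X\times Y$, with $f$ convex on $X$ and $g$ upper semicontinuous on $Y$. Let $r\in\R$ and let $L\subset Y$ be compact. Suppose that no $f(x,\cdot)$ is $<r$ on an open set containing $L$. Then some Radon probability $\nu$ on $L$ satisfies $\int g(x,\cdot)\,d\nu\geq r$ for all $x\in X$.
\end{lemma}

\begin{proof}
The hypothesis forces $L\neq\emptyset$. Let $A$ be the convex hull of the set of all $h\in\mathcal C(L)$ that majorize some $g(x,\cdot)$ on $L$. Suppose that a convex combination $\sum_i\lambda_ih_i$, with $h_i\geq g(x_i,\cdot)$ on $L$, is $<r$ on $L$. Then $\{y:\sum_i\lambda_ig(x_i,y)<r\}$ is an open set containing $L$, and $f(\sum_i\lambda_ix_i,\cdot)<r$ on it. This is excluded, so Fact 1 gives $\nu$ with $\int h\,d\nu\geq r$ for all $h\in A$. Finally, the integral of an upper semicontinuous function on $L$ is the infimum of the integrals of its continuous majorants.
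\end{proof}

\begin{theorem}\label{main}
Let $X$ be a nonempty $\sigma$-convex set, $Y$ a nonempty $K$-analytic space and $f,g:X\times Y\to\R$ two functions such that:

$(i)$ $f$ is bounded above on $X\times Y$ and convex on $X$, and $f(x,\cdot)$ attains its supremum for every $x\in X$,

$(ii)$ $g$ is upper semicontinuous on $Y$,

$(iii)$ $f\leq g$.

\noindent Then
\begin{equation}\label{mm}
\inf_{x\in X}\max_{y\in Y}f(x,y)\leq\sup_{\nu\in P_c(Y)}\inf_{x\in X}\int g(x,y)\,d\nu(y).
\end{equation}
If $f=g$, equality holds.
\end{theorem}

\begin{proof}
The last assertion follows at once from \eqref{mm}. Let $v$ be the left-hand side of \eqref{mm}. We may assume that $v>-\infty$. Fix $r<v$. We construct a compact set as in Lemma \ref{nbhd}.

Take $Q$ as in Definition \ref{def}, with $\Sigma=\N^\N$. For a finite sequence $s=(s_1,\dots,s_k)$ in $\N$ and for $\sigma\in\N^\N$, put
$$Y_s=\bigcup\{Q(\tau):\tau_i\leq s_i\textnormal{ for }i\leq k\},\qquad L_\sigma=\bigcup\{Q(\tau):\tau_i\leq\sigma_i\textnormal{ for all }i\}.$$
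Then $Y_\emptyset=Y$, and $Y_s$ is the increasing union of the sets $Y_{(s,m)}$, $m\in\N$. The set $L_\sigma$ is compact, being the image of a compact set under an upper semicontinuous compact-valued map. Moreover, with $\sigma|k=(\sigma_1,\dots,\sigma_k)$,
\begin{equation}\label{web}
\textnormal{every open set }U\supset L_\sigma\textnormal{ contains }Y_{\sigma|k}\textnormal{ for some }k.
\end{equation}
Otherwise there are $\tau^k$ with $\tau^k_i\leq\sigma_i$ for $i\leq k$ and $Q(\tau^k)\not\subset U$. A subsequence converges to some $\tau\leq\sigma$. Since $Q(\tau)\subset U$, this contradicts Definition \ref{def}.

Call $s$ {\it beaten} if there is $x_s\in X$ with $f(x_s,\cdot)<r$ on $Y_s$. For the other $s$, choose $x_s\in X$ arbitrarily. Apply Proposition \ref{key} to the countable family $(x_s)$, with an admissible $\varepsilon$, and denote the resulting functions by $\theta_s$. For each $\omega\in\Omega_0$ choose a maximizer $y(\omega)$ of $f(x(\omega),\cdot)$, and put
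$$W_s=\{\omega\in\Omega_0:y(\omega)\in Y_s\}.$$
These sets need not be measurable. However, $W_\emptyset=\Omega_0$, and the outer measure $\Pr^*$ is continuous along increasing sequences of arbitrary sets. We can therefore choose $\sigma_1,\sigma_2,\dots$ successively so that
$$\Pr^*(W_{\sigma|k})>1-\varepsilon,\quad\forall k\geq0.$$

If $s=\sigma|k$ were beaten, then $\theta_s(\omega)\leq f(x_s,y(\omega))<r$ for $\omega\in W_s$. The Borel set $\{\theta_s\leq r\}$ would have measure greater than $1-\varepsilon$, contrary to \eqref{mass}. So no $\sigma|k$ is beaten. By \eqref{web}, no $f(x,\cdot)$ is $<r$ on an open set containing $L_\sigma$. Lemma \ref{nbhd} now shows that the right-hand side of \eqref{mm} is at least $r$.
\end{proof}

\begin{corollary}\label{two}
In addition to the hypotheses of Theorem \ref{main}, suppose that:

$(iv)$ $Y$ is a convex subset of a Hausdorff locally convex space, with the induced topology, and each compact subset of $Y$ lies in a compact convex subset of $Y$,

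$(v)$ $g$ is concave on $Y$.

\noindent Then
$$\inf_{x\in X}\max_{y\in Y}f(x,y)\leq\sup_{y\in Y}\inf_{x\in X}g(x,y).$$
If $f=g$, then equality holds and $(\bullet\bullet)$ is valid for all nets in $X$.
\end{corollary}

\begin{proof}
By $(iv)$, each $\nu\in P_c(Y)$ has a barycenter $y\in Y$. Jensen's inequality for upper semicontinuous concave functions on a compact convex set gives $\int g(x,\cdot)\,d\nu\leq g(x,y)$ for all $x$. So the inequality follows from \eqref{mm}. For the assertion on nets, use $\inf_xf(x,y)\leq\limsup_\alpha f(x_\alpha,y)$.
\end{proof}

The assumptions on $Y$ hold for every closed convex subset of a separable Fr\'echet space. By Prokhorov's theorem, they also hold for the set of Borel probabilities on a Polish space.

\begin{remark}\label{discrete}
Let $f$ satisfy $(i)$ on an arbitrary set $Y$, covered by nonempty sets $Y_j$, $j\in\N$. Then $\tilde f(x,j)=\sup_{y\in Y_j}f(x,y)$ satisfies $(i)$ on $X\times\N$, and the elements of $P_c(\N)$ have finite support.

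If $r$ exceeds the right-hand side of $(\bullet\bullet)$, use the nonempty sets among $Y_j=\{y:f(x_n,y)\leq r\textnormal{ for all }n\geq j\}$. Theorem \ref{main} gives $\inf_X\sup_Yf\leq r$, which proves $(\bullet\bullet)$.

If $\{f(\cdot,y):y\in Y\}$ is a separable subset of $\ell^\infty(X)$, choose the $Y_j$ and points $y_j\in Y_j$ so that $\tilde f(\cdot,j)\leq f(\cdot,y_j)+\varepsilon$. For any $g\geq f$, Theorem \ref{main} applied to $\tilde f(x,j)\leq g(x,y_j)+\varepsilon$ bounds $\inf_X\sup_Yf$ by the supremum of $\inf_x\sum_j\lambda_jg(x,y_j)+\varepsilon$ over finite convex combinations. For supinf-concave $g$ this gives $(\bullet)$. We recover \cite[Corollary 3]{Ba}, without its homogeneity assumption.
\end{remark}

For a nonempty set $T$, let $\Delta(T)\subset\ell^1(T)$ be the $\sigma$-convex set of countably supported probabilities. For a bounded function $u:T\times Y\to\R$ and $p\in\Delta(T)$, put $u(p,y)=\sum_tp_tu(t,y)$. A {\it best response} to $p$ is a maximizer of $u(p,\cdot)$.

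\begin{corollary}\label{game}
Let $u:T\times Y\to\R$ be bounded, and suppose that every $p\in\Delta(T)$ admits a best response. Then
$$\inf_{p\in\Delta(T)}\max_{y\in Y}u(p,y)=\sup_\nu\inf_{t\in T}\int u(t,y)\,d\nu(y)$$
in each of the following cases:

$(a)$ $Y$ is $K$-analytic, $u$ is upper semicontinuous on $Y$, and $\nu$ ranges over $P_c(Y)$,

$(b)$ $T$ is countable, $Y$ is an arbitrary set, and $\nu$ ranges over the countably additive probabilities on the $\sigma$-algebra generated by the functions $u(t,\cdot)$.
\end{corollary}

\begin{proof}
In case $(a)$, each $u(p,\cdot)$ is a uniform limit of upper semicontinuous functions, so Theorem \ref{main} applies with $X=\Delta(T)$. In case $(b)$, let $q(y)=(u(t,y))_{t\in T}$. Apply Theorem \ref{alt} on $q(Y)\subset\R^T$ to the norm separable set of countable convex combinations of the coordinate functions. A Borel probability $\nu'$ on $q(Y)$ defines a probability $\nu$ of the required kind by $\nu(q^{-1}(W))=\nu'(W)$.
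\end{proof}

\subsection{The role of the hypotheses}

Among separable metrizable spaces, those satisfying Theorem \ref{main} can be described by a condition that involves no convexity.

\begin{theorem}\label{exact}
For a nonempty separable metrizable space $Y$, the following are equivalent.

$(a)$ Inequality \eqref{mm} holds for all nonempty $\sigma$-convex $X$ and all $f,g$ satisfying $(i)$--$(iii)$ of Theorem \ref{main}.

$(b)$ Whenever $\lambda$ is a Borel probability on a compact metrizable space $Z$, the set $G\subset Z\times Y$ is closed and projects onto $Z$, and $0<\varepsilon<1$, there is a compact $L\subset Y$ such that the projection of $G\cap(Z\times L)$ has $\lambda$-measure at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$. Let $X=\{x\in\mathcal C(Z):0\leq x\leq1,\ \int x\,d\lambda\geq\varepsilon\}$ and
$$f(x,y)=g(x,y)=\max\bigl(\{0\}\cup\{x(z):(z,y)\in G\}\bigr).$$
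This function is convex on $X$. It is upper semicontinuous on $Y$ because $Z$ is compact and $G$ is closed. Its supremum in $y$ is attained and equals $\max_Zx\geq\varepsilon$. By $(a)$, there is a compact $L\subset Y$ on which no $f(x,\cdot)$ vanishes identically. So no $x\in X$ vanishes on the compact projection $H$ of $G\cap(Z\times L)$. By regularity of $\lambda$ and Urysohn's lemma, $\lambda(Z\setminus H)\leq\varepsilon$.

$(b)\Rightarrow(a)$. Let $r$ be a real number less than the left-hand side of \eqref{mm}. Let $\mathcal U$ be a countable base of $Y$ stable under finite unions. For $U\in\mathcal U$ choose $x_U\in X$, with $f(x_U,\cdot)<r$ on $U$ if this is possible. Apply Proposition \ref{key} to $(x_U)$ with an admissible $\varepsilon$, and choose maximizers $y(\omega)$. By Lusin's theorem there is a compact $Z\subset\Omega_0$ with $\Pr(Z)>1-\varepsilon$ such that every $\theta_U|_Z$ is continuous. Apply $(b)$ to the normalized restriction of $\Pr$ to $Z$ and to the closure $G$ of $\{(\omega,y(\omega)):\omega\in Z\}$. We obtain a compact $L$ such that the projection $H$ of $G\cap(Z\times L)$ satisfies $\Pr(H)>1-2\varepsilon$.

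Suppose that some $f(x,\cdot)$ is $<r$ on an open set containing $L$. Then $f(x_U,\cdot)<r$ on $U$ for some $U\in\mathcal U$ containing $L$. Each $\omega\in H$ is a limit of points $\omega^j\in Z$ with $y(\omega^j)\in U$, and for these $\theta_U(\omega^j)<r$. Hence $\theta_U\leq r$ on $H$, contrary to \eqref{mass}. So Lemma \ref{nbhd} applies to $L$.
\end{proof}

Attainment cannot be replaced in Theorem \ref{main} by its consequence $(\bullet\bullet)$, even for continuous payoffs on a Polish space.

\begin{example}\label{arens}
Let $T=\N\times\N$ and $Y=\N^{\{0\}\cup\N}$. Put $u((m,k),y)=0$ if $y(0)\leq m$ and $y(m)\leq k$, and $u((m,k),y)=1$ otherwise. Then $\sup_y\limsup_ju(p^j,y)=1$ for every sequence $(p^j)$ in $\Delta(T)$. So $(\bullet\bullet)$ holds on $\Delta(T)\times Y$, with both sides equal to $1$. However, $\inf_t\int u(t,\cdot)\,d\nu=0$ for every Borel probability $\nu$ on $Y$.
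\end{example}

\begin{proof}
For the last assertion, let $k\to\infty$ and then $m\to\infty$. For the first, fix $\varepsilon>0$. Passing to a subsequence, assume that the first marginals $q^j$ of the $p^j$ converge pointwise to some $q\in\ell^1_+$. Choose $m_0$ with $\sum_{m>m_0}q_m<\varepsilon$, and put $y(m)=m_0+1$ for $0\leq m\leq m_0$. Let $j_0=0$. Inductively choose $j_i>j_{i-1}$ such that $q^{j_i}$ gives mass less than $\varepsilon$ to $(m_0,m_{i-1}]$, and then $m_i>m_{i-1}$ such that $p^{j_i}([1,m_i]^2)>1-\varepsilon$. Put $y(m)=m_i+1$ for $m_{i-1}<m\leq m_i$. If $u((m,k),y)=0$, then for each $i$ either $m\in(m_0,m_{i-1}]$ or $(m,k)\notin[1,m_i]^2$. Hence $u(p^{j_i},y)>1-2\varepsilon$ for all $i$.
\end{proof}

\begin{example}\label{lsc}
Upper semicontinuity cannot be replaced by Borel measurability, or even by lower semicontinuity. Let $T=Y=\N^\N$, and put $u(t,y)=1$ if $y(n)>t(n)$ for some $n$, and $u(t,y)=0$ otherwise. If $p$ is carried by $\{t_n:n\in\N\}$, then $y(n)=t_n(n)+1$ defines a best response, with payoff $1$. On the other hand, each Borel probability $\nu$ on $Y$ is tight, and each compact subset of $Y$ is bounded pointwise by some $t$. So $\inf_t\int u(t,\cdot)\,d\nu=0$.
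\end{example}

Example \ref{lind} below shows that Theorems \ref{alt} and \ref{main} both fail for Lindel\"of spaces.

\section{Applications to boundaries and exposed points}\label{S5}

\subsection{Integral representation}

Let $E$ be a real Banach space and let $K\subset E^*$ be nonempty, $w^*$-compact and convex. Subsets of $K$ carry the $w^*$-topology unless the norm is mentioned. A point of $K$ is {\it $w^*$-exposed} if it is the only maximizer on $K$ of some $x\in E$. Such points belong to every boundary, but they need not form one. The barycenter $\bary(\nu)\in K$ of a Radon probability $\nu$ on a subset of $K$ is defined by $\langle\bary(\nu),x\rangle=\int\langle b,x\rangle\,d\nu(b)$ for $x\in E$.

\begin{theorem}\label{choquet}
Let $B\subset K$, and suppose that one of the following holds:

$(a)$ $B$ is a countably determined boundary of $K$,

$(b)$ $E$ is separable and $B$ is the set of $w^*$-exposed points of $K$.

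\noindent Then:

$(1)$ the set $\{\bary(\nu):\nu\in P_c(B)\}$ is norm dense in $K$,

$(2)$ each point of the norm interior of $K$ is the barycenter of a Radon probability on $B$,

$(3)$ if $K=B_{E^*}$, then for all $x^*\in E^*$ and $\varepsilon>0$ there is a positive Radon measure $\mu$ on $B$ such that $\mu(B)\leq(1+\varepsilon)\|x^*\|$ and
$$\langle x^*,x\rangle=\int_B\langle b,x\rangle\,d\mu(b),\quad\forall x\in E.$$
\end{theorem}

\begin{proof}
$(1)$ Fix $x^*\in K$ and put $f(x,k)=\langle k-x^*,x\rangle$ for $x\in B_E$ and $k\in K$. Then
$$\inf_{x\in B_E}\max_{k\in K}f(x,k)=0,\qquad\inf_{x\in B_E}\int f(x,\cdot)\,d\nu=-\|\bary(\nu)-x^*\|.$$
In case $(a)$, the set $A=\{f(x,\cdot)|_B:x\in B_E\}$ is bounded and $\sigma$-convex and generates the $w^*$-topology of $B$. Each $f(x,\cdot)$ attains on $B$ its maximum over $K$. So $(1)$ follows from Theorem \ref{alt}.

In case $(b)$, apply Proposition \ref{key} with $X=B_E$, $Y=K$, a dense sequence $(x_n)$ in $B_E$, $M=\sup_{k\in K}\|k-x^*\|$ and $0<\varepsilon<1$. Let $\omega\in\Omega_0$. The function $f(x(\omega),\cdot)$ has a maximizer on the compact set $K$, and every maximizer $k$ satisfies $\langle k-x^*,x_n\rangle=\theta_n(\omega)$ for all $n$. So there is exactly one maximizer $k(\omega)$, and $k(\omega)\in B$. By Lusin's theorem there is a compact $\Omega_1\subset\Omega_0$ with $\Pr(\Omega_1)>1-\varepsilon$ such that every $\theta_n|_{\Omega_1}$ is continuous. Then $k|_{\Omega_1}$ is $w^*$-continuous. The image $\nu$ of the normalized restriction of $\Pr$ to $\Omega_1$ belongs to $P_c(B)$, and
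$$\langle\bary(\nu)-x^*,x_n\rangle=\frac1{\Pr(\Omega_1)}\int_{\Omega_1}\theta_n\,d\Pr\geq-\frac{\varepsilon(1+M)}{1-\varepsilon},\quad\forall n\in\N.$$
Hence $\|\bary(\nu)-x^*\|\leq\varepsilon(1+M)/(1-\varepsilon)$.

$(2)$ Suppose that $K$ contains the ball of center $x^*$ and radius $\rho>0$. Put $x_0^*=x^*$. Given $x^*_{n-1}\in K$, choose $\nu_n\in P_c(B)$ with $\|\bary(\nu_n)-x^*_{n-1}\|\leq2^{-n}\rho$, and put $x_n^*=2x^*_{n-1}-\bary(\nu_n)$. Then $\|x_n^*-x^*_{n-1}\|\leq2^{-n}\rho$, so $\|x_n^*-x^*\|<\rho$ and the construction continues. For all $n$,
$$x^*=\sum_{i=1}^n2^{-i}\bary(\nu_i)+2^{-n}x_n^*.$$
Thus $x^*$ is the barycenter of $\sum_i2^{-i}\nu_i$.

$(3)$ For $x^*\neq0$, apply $(2)$ to $x^*/((1+\varepsilon)\|x^*\|)$.
\end{proof}

The closure in $(1)$ and the $\varepsilon$ in $(3)$ are needed. Let $K\subset\R^2$ be the sum of the unit disc and the segment $[-1,1]\times\{0\}$. Its exposed points, together with $(0,\pm1)$, form a boundary that omits the extreme point $(1,1)$. No probability on this boundary has barycenter $(1,1)$. For the same reason, the suprema over $\nu$ in Theorems \ref{alt} and \ref{main} need not be attained.

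\begin{corollary}\label{james}
Let $C\subset E^*$ be nonempty, bounded, norm closed and convex. Suppose that $C$ is countably determined in the $w^*$-topology, which is automatic if $E$ is separable. Then $C$ is $w^*$-compact if and only if every $x\in E$ attains its supremum on $C$ and $C$ contains the $w^*$-closed convex hull of each of its $w^*$-compact subsets.
\end{corollary}

\begin{proof}
The conditions are clearly necessary. If they hold, then $C$ is a boundary of its $w^*$-closure $K$ and contains $\bary(\nu)$ for every $\nu\in P_c(C)$. Theorem \ref{choquet} gives $C=K$.
\end{proof}

The next two examples show that some countability assumption on $B$ is needed.

\begin{example}\label{lind}
Let $E$ be the space of right continuous functions with left limits on the circle $\R/\mathbb Z$, with the supremum norm. Put $\delta_t(x)=x(t)$ and $\beta_t(x)=2x(t^-)-x(t)$. Let $B$ be the set of all $\delta_t$ and $\beta_t$, and let $K$ be its $w^*$-closed convex hull. Then $B$ is a Lindel\"of boundary of $K$. The Lebesgue integral belongs to $K$, and it is at distance at least $2$ from the barycenter of every Radon probability on $B$.
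\end{example}

\begin{proof}
As $s\to t$ from the right, $\delta_s$ and $\beta_s$ converge to $\delta_t$. As $s\to t$ from the left, they converge to $\frac12(\delta_t+\beta_t)$, which is not in $B$. A maximizing sequence in $B$ for $x\in E$ therefore has a subsequence converging to a point of $B$ or to such a midpoint. In both cases the supremum is attained on $B$.

Given an open cover of $B$, each $t$ has an arc $[t,t+\eta_t)$ such that one member of the cover contains $\delta_t$ and all $\delta_s,\beta_s$ with $s\in(t,t+\eta_t)$. Countably many of these arcs cover the circle, because the Sorgenfrey line is Lindel\"of. The corresponding members cover $B$ except for countably many points. So $B$ is Lindel\"of.

Let $L\subset B$ be compact, and let $J$ be the set of $s$ with $\delta_s\in L$ or $\beta_s\in L$. No point is a limit from the left of points of $J$, so $J$ is countable. Thus every Radon probability on $B$ is countably supported. Its barycenter acts on continuous functions as a countably supported probability on the circle, which is at distance $2$ from Lebesgue measure. The Lebesgue integral lies in $K$ because $\int x\leq\sup_t\delta_t(x)$ for all $x\in E$.
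\end{proof}

\begin{example}\label{ell1}
Let $\Gamma$ be uncountable, and give $E=\ell^1(\Gamma)$ the equivalent norm $\|x\|_1+\|x\|_2$. Then, with $\operatorname{sgn}0=0$,
$$B=\Bigl\{\operatorname{sgn}x+\frac{x}{\|x\|_2}:x\in E\setminus\{0\}\Bigr\}\subset\ell^\infty(\Gamma)$$
is a boundary of $B_{E^*}$. Let $\mu$ be any finite signed measure on a $\sigma$-algebra on $B$ making the elements of $E$ measurable. Then the functional $x\mapsto\int\langle b,x\rangle\,d\mu(b)$ is at distance at least $\frac12$ from $\boldsymbol 1_\Gamma\in B_{E^*}$.
\end{example}

\begin{proof}
The element of $B$ associated with $x$ has dual norm at most one and takes the value $\|x\|_1+\|x\|_2$ at $x$. So $B$ is a boundary. For $b\in B$ put $\phi_\gamma(b)=\max(|b(\gamma)|-1,0)^2$. Then $\sum_\gamma\phi_\gamma(b)=1$, and $\phi_\gamma(b)=0$ implies $b(\gamma)=0$. Taking finite sums gives $\sum_\gamma\int\phi_\gamma\,d|\mu|\leq|\mu|(B)$. So for all but countably many $\gamma$, we have $b(\gamma)=0$ for $|\mu|$-almost every $b$. For such a $\gamma$ the functional vanishes at $e_\gamma$, which has norm $2$, whereas $\langle\boldsymbol 1_\Gamma,e_\gamma\rangle=1$.
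\end{proof}

We do not know whether norm density holds for Lindel\"of boundaries when all probabilities on the $\sigma$-algebra generated by $E$ are allowed.

\subsection{Attainment forces semicontinuity}

\begin{proposition}\label{usc}
Let $E$ be separable. Let $h:K\to\R$ be bounded, $w^*$-Borel and norm upper semicontinuous, and suppose that $\int h\,d\nu\leq h(\bary(\nu))$ for every Radon probability $\nu$ on $K$. Then $h$ is $w^*$-upper semicontinuous if and only if $h+\langle\cdot,x\rangle$ attains its supremum on $K$ for every $x\in E$.
\end{proposition}

\begin{proof}
Only sufficiency needs proof. Fix $k_0\in K$, and let $c$ be the value at $k_0$ of the $w^*$-upper semicontinuous envelope of $h$. For $n\in\N$, the set
$$A_n=\{h+\langle\cdot-k_0,x\rangle:\|x\|\leq n\}\subset\ell^\infty(K)$$
is bounded, $\sigma$-convex and norm separable. It generates a topology finer than the $w^*$-topology, and each of its elements has a maximum, which is at least $c$. Theorem \ref{alt} gives a Radon probability $\nu_n$ on $K$ such that
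$$c-\frac1n\leq\int h\,d\nu_n-n\|\bary(\nu_n)-k_0\|\leq h(\bary(\nu_n))-n\|\bary(\nu_n)-k_0\|.$$
As $h$ is bounded, $\bary(\nu_n)\to k_0$ in norm. Hence $h(k_0)\geq\limsup_nh(\bary(\nu_n))\geq c$.
\end{proof}

We illustrate this with a converse to a standard fact of the thermodynamic formalism. Let $R$ be a continuous self-map of a nonempty compact metric space $Z$. Let $K$ be the set of $R$-invariant Borel probabilities and $h(\mu)$ the entropy of $\mu\in K$. An {\it equilibrium state} of $\varphi\in\mathcal C(Z)$ is a maximizer of $h(\mu)+\int\varphi\,d\mu$ on $K$.

\begin{corollary}\label{entropy}
Suppose that $R$ has finite topological entropy. Then every continuous function has an equilibrium state if and only if $h$ is $w^*$-upper semicontinuous on $K$.
\end{corollary}

\begin{proof}
The function $h$ is Borel, $0\leq h\leq h_{\rm top}(R)$, and $h(\bary(\nu))=\int h\,d\nu$ for every Borel probability $\nu$ on $K$; see \cite[Chapter 8]{Wa} and \cite[Chapter 8]{Do}. The positive and negative parts of an invariant signed measure are invariant. So for $\mu,\mu'\in K$ we can write $\mu-\mu'=\frac12\|\mu-\mu'\|(\alpha-\alpha')$ with $\alpha,\alpha'\in K$. Since $h$ is affine,
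$$|h(\mu)-h(\mu')|\leq\tfrac12h_{\rm top}(R)\|\mu-\mu'\|.$$
Proposition \ref{usc} therefore applies with $E=\mathcal C(Z)$.
\end{proof}

\end{document}
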